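# Variational Learning of Multinomial Logit Gaussian Processes: Efficiency and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance between the latent functions of a multi-class Gaussian process classifier can be learned by maximizing a variational lower bound in place of the marginal likelihood. We determine what this substitution costs. We assume that the model generates the labels, that the number of classes is fixed, and that the covariance function on the inputs is known. Under conditions on the Gram matrix and for continuous sample paths, the exact maximum likelihood estimate of the identifiable covariance is asymptotically mixed normal. The variational estimate differs from it, to first order, by an explicit bias. For a Matérn covariance of smoothness $\nu$ and evenly spread inputs in $[0,1]^d$, there are two thresholds. The bound at the true parameter is asymptotically exact if and only if $\nu>d/2$. Its maximizer is as efficient as exact maximum likelihood if and only if $\nu>d/4$, and it converges polynomially more slowly if $\nu<d/4$. These results hold for the optimal Gaussian bound and for the closed-form bound of Chai (2012).

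**Keywords:** Gaussian process, multinomial logistic, variational approximation, model learning, asymptotic efficiency

## 1. Introduction

The marginal likelihood of the multinomial logit Gaussian process (Williams and Barber, 1998) is an integral whose dimension grows with the data. Chai (2012) bounded it from below with a closed-form variational objective. He found the bound tight in experiments, with most of the gap due to the Gaussian approximation of the posterior. He then maximized it to learn correlations between classes, and interpreted the correlations obtained.

Can a covariance learned in this way be trusted? Tightness alone does not settle this, because the maximizer depends on how the gap varies with the parameter (Turner and Sahani, 2011). There is also no benchmark for comparison. To our knowledge, even the exact maximum likelihood estimate has no distribution theory when categorical labels accumulate in a bounded region.

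This paper supplies the benchmark and makes the comparison, for a correctly specified model with a fixed number of classes and a known input covariance. Two quantities govern the answer: the effective dimension $D$ of the Gram matrix, and the largest posterior variance $v$ at the inputs in regression with unit noise. Under Assumption 2 below, the exact estimate has error of order $D^{-1/2}$, and the variational approximation adds an error of order at most $v$. If $Dv^2\to0$, the variational estimate is efficient, and likelihood ratio statistics computed from the bound have their usual chi-squared limits.

For Matérn covariances and evenly spread inputs we prove matching lower bounds. They give four regimes.

| Smoothness | Gap at the true parameter | Variational estimate |
|---|---|---|
| $\nu>d/2$ | vanishes | efficient |
| $d/4<\nu\le d/2$ | does not vanish; diverges if $\nu<d/2$ | efficient |
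| $\nu=d/4$ | diverges | bias comparable to the standard error |
| $\nu<d/4$ | diverges | polynomially slower than the exact estimate |

The exponential covariance, $\nu=1/2$, is therefore critical in the plane and below the threshold in three dimensions.

### 1.1 Overview

Section 2 defines the model and the bounds. Section 3 states uniform expansions for them, and Section 4 derives the consequences for model learning. Section 5 treats Matérn covariances. Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the appendices.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The $L^p$ norm of a random variable is $\|\cdot\|_p$. A subscript $i$ selects the block of a vector, or the diagonal block of a matrix, for the $i$th datum. Square brackets denote contraction of a tensor.

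Constants $c,c'>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. Between symmetric matrices, these relations refer to the positive semi-definite order. We write $X\asymp_P a$ when $X/a$ and $a/X$ are both bounded in probability.

## 2. Model and Variational Inference

### 2.1 Model

There are $C\ge2$ latent functions on a compact metric space $\mathcal X$. They have a centered Gaussian prior with covariance $K^{\rm c}_{cc'}k(x,x')$, where $K^{\rm c}\succ0$. Given these functions, the labels $y_1,\dots,y_n$ at $x_1,\dots,x_n$ are independent with soft-max probabilities.

Only contrasts between the functions affect the labels. Let $r=C-1$. Let $T$ be a $C$-by-$r$ matrix whose orthonormal columns span $\mathbf 1^\perp$, with rows $t_1,\dots,t_C$. Let $f(x)\in\mathbb R^r$ be $T^{\rm T}$ applied to the latent values at $x$, and put $f_i=f(x_i)$. Then

$$p(y_i=c\mid f_i)=\exp\big(t_c\cdot f_i-\phi(f_i)\big),\qquad \phi(w)=\log\sum_c e^{t_c\cdot w}.$$

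All derivatives of $\phi$ of positive order are bounded, and $C^{-1}e^{-2|w|}I\preceq\phi''(w)\preceq I$.

The labels depend on $K^{\rm c}$ only through $\Theta=T^{\rm T}K^{\rm c}T$, so this is the parameter to be learned. Let $K^{\rm x}$ be the Gram matrix of $k$. The stacked vector of the $f_i$ has covariance $K_\Theta=K^{\rm x}\otimes\Theta$. We write $L(\Theta)=\log p(y\mid\Theta)$.

### 2.2 Variational Bounds

Let $\phi_G(m,V)$ be the mean of $\phi$ under $\mathcal N(m,V)$. Define also

$$\phi_h(m,V)=\max_p\Big\{\sum_c p_c\,(t_c\cdot m-\log p_c)+\operatorname{tr}\psi(V\Gamma_p)\Big\},\tag{1}$$

where $p$ ranges over probability vectors, $\Gamma_p$ is the covariance of $t_c$ under $p$, and

$$\psi(x)=\tfrac12\min_{s>0}\,(s-1-\log s+x/s).$$

For $\bullet\in\{G,h\}$, put

$$L_\bullet(\Theta)=\sup_{q=\mathcal N(m,V)}\Big\{\sum_i\big(t_{y_i}\cdot m_i-\phi_\bullet(m_i,V_i)\big)-\mathrm{KL}\big(q\,\|\,\mathcal N(0,K_\Theta)\big)\Big\}.\tag{2}$$

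Thus $L_G$ is the optimal Gaussian bound. The next lemma is proved in Appendix A.2.

**Lemma 1** *The function $L_h$ is the optimized bound $\log Z_h^*$ of Chai (2012), so $L\ge L_G\ge L_h$. Both functions $\phi_\bullet(m,AA^{\rm T})$ are convex in $(m,A)$. For bounded $m$ and small $V$, both $\phi_\bullet$ have bounded derivatives of each order, and*

$$\phi_\bullet(m,V)=\phi(m)+\tfrac12\phi''(m)[V]+\tfrac18\phi''''(m)[V,V]+O(|V|^3).\tag{3}$$

### 2.3 Conditions on the Inputs

The inputs are deterministic and may depend on $n$. Define

$$V^{\rm x}=K^{\rm x}(I+K^{\rm x})^{-1},\qquad v_i=V^{\rm x}_{ii},\qquad v=\max_iv_i,\qquad D=\sum_iv_i .$$

**Assumption 2** *The number of classes and the covariance function $k$ are fixed, and the process with covariance $k$ has continuous sample paths. The matrix $K^{\rm x}$ is invertible, $D\to\infty$, $\operatorname{tr}\big((V^{\rm x})^2\big)\gtrsim D$, and $v\lesssim n^{-c}$ for some $c>0$. The parameter ranges over a fixed compact set $\mathcal K$ of positive definite matrices. The latent functions and labels are drawn from the model with parameter $\Theta_0\in\mathcal K$.*

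## 3. Expansions of the Marginal Likelihood and its Bounds

Write $K_0=K_{\Theta_0}$, $\Delta=\Theta-\Theta_0$ and $K_\Delta=K^{\rm x}\otimes\Delta$. Let $\pi$ be the exact posterior at $\Theta_0$, with mean $\mu$ and covariance $\Sigma$. We denote a draw from $\pi$ by $z$, keeping $f$ for the function that generated the labels. Put

$$W=\operatorname{diag}\big(E_\pi\phi''(z_i)\big),\qquad V_0=(K_0^{-1}+W)^{-1},\qquad Q_\Delta=K_0^{-1}K_\Delta K_0^{-1}.$$

Define symmetric $r$-by-$r$ matrices $S$ and $B$ by

$$\langle S,\Delta\rangle=\tfrac12\operatorname{tr}Q_\Delta(\mu\mu^{\rm T}+\Sigma-K_0),\qquad \langle B,\Delta\rangle=\tfrac12\operatorname{tr}Q_\Delta(\Sigma-V_0).\tag{4}$$

Differentiation under the integral shows that $S=\nabla L(\Theta_0)$. The matrix $V_0$ is the Cramér–Rao lower bound for $\Sigma$, so $B$ measures how far the posterior is from attaining that bound.

The curvature will be that of a regression model. Let $W^f=\operatorname{diag}(\phi''(f_i))$ and $\Omega=K_0+(W^f)^{-1}$, and define

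$$\mathcal D(\Theta)=\mathrm{KL}\big(\mathcal N(0,\Omega)\,\|\,\mathcal N(0,\Omega+K_\Delta)\big),\qquad \mathcal I[\Delta,\Delta]=\tfrac12\operatorname{tr}\big((\Omega^{-1}K_\Delta)^2\big).$$

We also regard $\mathcal I$ as an operator on symmetric matrices.

**Theorem 3** *Let Assumption 2 hold, where $\Theta_0$ may depend on $n$. Uniformly over $\Theta\in\mathcal K$, and for both bounds,*

$$L(\Theta)-L(\Theta_0)=\langle S,\Delta\rangle-\mathcal D(\Theta)+o_P\big(D|\Delta|^2\big),\tag{5}$$

$$L_\bullet(\Theta)-L_\bullet(\Theta_0)=\langle S-B,\Delta\rangle-\mathcal D(\Theta)+o_P\big(D(v+|\Delta|)^2\big).\tag{6}$$

*Here $B\succeq0$ and $|B|=O_P(Dv)$. Uniformly over $\Delta\ne0$,*

$$\mathcal D(\Theta)\asymp_PD|\Delta|^2,\qquad \mathcal D(\Theta)=\tfrac12\mathcal I[\Delta,\Delta]\,(1+O(|\Delta|)).$$

*At $\Theta_0$, the gaps satisfy $L-L_G=O_P(Dv)$ and $L_G-L_h=O_P(Dv^2)$.*

The proof is in Appendix B. It does not need $\pi$ to be close to a Gaussian in divergence. We transport $\pi$ itself by an affine map as $\Theta$ varies, and its divergence from a Gaussian cancels in the difference (5).

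## 4. Model Learning

Let $\hat\Theta$ and $\hat\Theta_\bullet$ be measurable maximizers of $L$ and $L_\bullet$ over $\mathcal K$. We call $\hat\Theta_\bullet$ *efficient* if $\sqrt D\,(\hat\Theta_\bullet-\hat\Theta)\to0$ in probability.

**Theorem 4** *Let Assumption 2 hold, with $\Theta_0$ fixed in the interior of $\mathcal K$.*

*(a) The standardized error $\mathcal I^{1/2}(\hat\Theta-\Theta_0)$ converges in law to a standard Gaussian.*

*(b) For both bounds, $\hat\Theta_\bullet=\hat\Theta-\mathcal I^{-1}B+o_P(D^{-1/2}+v)$.*

*(c) If $Dv^2\to0$, then $\hat\Theta_\bullet$ is efficient, and $2\{L_\bullet(\hat\Theta_\bullet)-L_\bullet(\Theta_0)\}$ converges in law to $\chi^2$ with $C(C-1)/2$ degrees of freedom.*

**Proof** Fix a symmetric matrix $J$. The likelihood ratios at $\Theta_0\pm J/\sqrt D$ have mean one, so their logarithms are bounded above in probability. Taking $J$ in a basis and using (5) gives $S=O_P(\sqrt D)$.

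Comparing each maximum with the value at $\Theta_0$ now gives $|\hat\Theta-\Theta_0|=O_P(D^{-1/2})$ and $|\hat\Theta_\bullet-\Theta_0|=O_P(D^{-1/2}+v)$. On these scales $\mathcal D$ may be replaced by its quadratic approximation. Comparing with the maximizers of the resulting quadratics gives

$$\hat\Theta-\Theta_0=\mathcal I^{-1}S+o_P(D^{-1/2}),\qquad \hat\Theta_\bullet-\Theta_0=\mathcal I^{-1}(S-B)+o_P(D^{-1/2}+v).$$

This proves (b). If $Dv^2\to0$, then $B=o_P(\sqrt D)$, and the statistic in (c) equals $|\mathcal I^{-1/2}S|^2+o_P(1)$. It remains to find the limit of $\mathcal I^{-1/2}S$. We use the contiguity argument of Le Cam and Yang (2000, Chapter 6).

Pass to a subsequence along which $(S/\sqrt D,\mathcal I/D)$ converges in law to $(s,\mathcal J)$. Then $\mathcal J$ is almost surely positive definite. Put $\Theta_n=\Theta_0+J/\sqrt D$.

Theorem 3 and the bound on the score also apply when $\Theta_n$ is true. Hence $L(\Theta_n)-L(\Theta_0)$ is tight under both parameters, and the two laws of the labels are contiguous.

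Under either parameter, (5) shows that second differences of $L$ at $\Theta_0$, with steps of order $D^{-1/2}$, recover the corresponding $\mathcal I/D$ up to $o_P(1)$. These differences are functions of the labels. They have the same limit law under both parameters. Indeed, writing $f=\Theta^{1/2}g$ with one standard process $g$ couples the two versions of $\Omega$, and hence of $\mathcal I$, within a factor $1+o_P(1)$.

Le Cam's third lemma therefore gives, for every bounded continuous $F$,

$$E\big[F(\mathcal J)\exp\big(\langle s,J\rangle-\tfrac12\mathcal J[J,J]\big)\big]=EF(\mathcal J).$$

This holds for every $J$, so $s$ given $\mathcal J$ is $\mathcal N(0,\mathcal J)$. Every subsequential limit of $\mathcal I^{-1/2}S$ is thus a standard Gaussian. ■

**Remark 5** The proof shows that the exact model is locally asymptotically mixed normal along subsequences, and that $\hat\Theta$ is centered at the standardized score. Our use of "efficient" thus agrees with the classical one for such models (Jeganathan, 1982).

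## 5. Matérn Covariance Functions

Let $\mathcal X=[0,1]^d$, and let $k$ be a Matérn covariance with known smoothness $\nu>0$ and known length-scale. Call the inputs *evenly spread* if they are distinct and, for large $n$, every cube $A\subseteq\mathcal X$ of side at least $n^{-1/(2\nu+d)}$ contains $\asymp n\operatorname{vol}(A)$ of them. Regular grids qualify. By Chernoff's inequality, so does almost every independent sample from a density bounded above and away from zero.

**Theorem 6** *Let $k$ be Matérn, let the inputs be evenly spread, and let $C$ be fixed. Suppose the model generates the data, with $\Theta_0$ fixed in the interior of a compact set $\mathcal K$ of positive definite matrices. Then Assumption 2 holds with*

$$D\asymp n^{d/(2\nu+d)},\qquad v\asymp n^{-2\nu/(2\nu+d)}.$$

*For both bounds, the following statements hold.*

*(a) At $\Theta_0$,*

$$L-L_\bullet\asymp_P n^{(d-2\nu)/(2\nu+d)},\qquad L_G-L_h=O_P\big(n^{(d-4\nu)/(2\nu+d)}\big).$$

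*(b) The estimate $\hat\Theta_\bullet$ is efficient if and only if $\nu>d/4$.*

*(c) If $\nu\le d/4$, then $|\hat\Theta_\bullet-\hat\Theta|\asymp_Pv$. If $\nu<d/4$, then*

$$|\hat\Theta_\bullet-\Theta_0|\asymp_Pn^{-2\nu/(2\nu+d)},\qquad\text{whereas}\qquad|\hat\Theta-\Theta_0|\asymp_Pn^{-d/(4\nu+2d)}.$$

**Proof** Appendix C verifies Assumption 2 and the orders of $D$ and $v$. It also bounds $\langle B,\Theta_0\rangle$ and $(L-L_G)(\Theta_0)$ below by order $Dv$, in probability. With Theorem 3, this gives (a) and $|\mathcal I^{-1}B|\asymp_Pv$. Since $Dv^2\asymp n^{(d-4\nu)/(2\nu+d)}$, parts (b) and (c) follow from Theorem 4. ■

**Remark 7** By (a), the fraction of the gap caused by Chai's bound on the expected log-likelihood tends to zero at every smoothness. This agrees with the decomposition in his Figure 1. The sign of $B$ also fixes the direction of the bias. For two classes and $\nu\le d/4$, the variational estimate of the prior variance lies below the exact estimate with probability tending to one.

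## 6. Related Work

The closest efficiency result is that of Hall et al. (2011), for Gaussian variational estimates in a Poisson model with independent random intercepts. That likelihood factorizes into one-dimensional integrals. Bickel et al. (2013) treat stochastic blockmodels, and Wang and Blei (2019) give general results that assume a local quadratic expansion. Here the latent values form a single dependent field, and proving the expansion is the main task. Ogden (2017) showed that inference with an approximate likelihood is governed by the error in its score. Our matrix $B$ plays that role.

Katsevich and Rigollet (2024) bound the moment errors of Gaussian variational inference when the squared dimension is small relative to the sample size. The analogous condition here is $D^2\ll n$, or $\nu>d/2$. Theorem 6 shows that learning stays efficient beyond this, exactly as long as $D^3\ll n^2$. The equivalence of nonparametric generalized linear models with Gaussian experiments (Grama and Nussbaum, 1998) likewise assumes smoothness above one half on an interval. Our expansion (5) holds at every Matérn smoothness.

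Estimation of covariance parameters from noisy Gaussian observations on a bounded domain is studied by Chen et al. (2000), Gloter and Jacod (2001) and Tang et al. (2021). Zhang (2004) showed that the Matérn variance and length-scale cannot both be estimated consistently in dimension at most three. This is one reason to hold $k$ fixed. Hensman et al. (2015) and Komodromos et al. (2024) develop variational bounds for Gaussian process classification, and Burt et al. (2020) bound the gap for sparse regression.

Lemma 8 below is a variant of the transport argument of Otto and Villani (2000) and Cordero-Erausquin (2002). Convexity of the Gaussian objective in a square root of the covariance is due to Challis and Barber (2013).

## 7. Conclusion and Discussion

In the Matérn setting of Theorem 6, a variational bound can miss the log marginal likelihood by a growing power of $n$ and still give efficient estimates and valid likelihood ratio confidence regions. It stops being efficient at $\nu=d/4$. Computing the expected log-likelihood more accurately cannot move this threshold, because $L_G$ and $L_h$ have the same leading bias.

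We have not treated misspecified models, unknown smoothness or length-scales, growing numbers of classes, or sparse approximations. It would also be useful to know how far a computable estimate of $B$ can lower the threshold.

## Appendix A. Mathematical Preliminaries

### A.1 Log-concave Densities

Let $z$ have density proportional to $e^{-U}$, where $U$ is smooth, $\nabla^2U$ is bounded, and $\nabla^2U\succeq K^{-1}\succ0$. We use the following standard facts.

- **(F1)** Integration by parts gives $E\nabla U=0$, $\operatorname{Cov}(z,\nabla U)=I$ and $\operatorname{Cov}(\nabla U)=E\nabla^2U$.
- **(F2)** $\operatorname{Var}F\le E[\nabla F^{\rm T}(\nabla^2U)^{-1}\nabla F]$ (Brascamp and Lieb, 1976). Applied to exponential tilts, this gives $Ee^{a\cdot(z-Ez)}\le e^{a^{\rm T}Ka/2}$.
- **(F3)** A centered linear functional $Y$ of $z$ satisfies $\Pr(|Y|>t\|Y\|_2)\le c'e^{-ct}$ with universal constants (Borell, 1974).
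- **(F4)** If $q$ and $q'$ are two such densities and $z\mapsto z+u(z)$ is the optimal quadratic transport from $q$ to $q'$, then $\int q'\log q'\ge\int q\log q+E_q[\nabla\log q\cdot u]$ (Cordero-Erausquin, 2002).

The posterior at $\Theta$ is $\pi_\Theta\propto e^{-U_\Theta}$, where

$$U_\Theta(z)=\tfrac12z^{\rm T}K_\Theta^{-1}z+\sum_i\big(\phi(z_i)-t_{y_i}\cdot z_i\big).$$

**Lemma 8** *For each $R$ there is $c_R>0$ with the following property. Let $q$ be a density as above, and write $\nabla\log(q/\pi_\Theta)=\alpha+\beta$. Suppose that $\max_i|z_i|\le R+1$ and $\max_i|\beta_i|\le c_R$ with $q$-probability at least $1-n^{-2}$. Then*

$$\mathrm{KL}(q\,\|\,\pi_\Theta)\lesssim E_q[\alpha^{\rm T}K_\Theta\alpha]+\sum_i\|\beta_i\|_4^2 .$$

**Proof** By (F4), the divergence is at most

$$E_q\big[-(\alpha+\beta)\cdot u-\{U_\Theta(z+u)-U_\Theta(z)-\nabla U_\Theta(z)\cdot u\}\big].$$

The term in braces is at least $\frac12u^{\rm T}K_\Theta^{-1}u$. When $\max_i|z_i|\le R+1$, the curvature of $\phi$ adds at least $c_R\sum_i\min(|u_i|^2,|u_i|)$, for a suitable $c_R$.

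Now maximize over $u$. On the stated event, the integrand is $\lesssim\alpha^{\rm T}K_\Theta\alpha+|\beta|^2$. Off the event it is $\lesssim\alpha^{\rm T}K_\Theta\alpha+n|\beta|^2$, since $\|K_\Theta\|\lesssim n$. The Cauchy–Schwarz inequality completes the proof. ■

### A.2 Proof of Lemma 1

In the original $C$ coordinates, Theorem 6 of Chai (2012) bounds the Gaussian mean of the log-sum-exp function above by the infimum, over $b\in\mathbb R^C$ and $\Lambda\succ0$, of

$$\tfrac12\big(\operatorname{tr}\Lambda V-C-\log\det\Lambda V\big)+\log\sum_c\exp\big(m_c+\tfrac12(b-e_c)^{\rm T}\Lambda^{-1}(b-e_c)\big),$$

where $e_c$ are the coordinate vectors. Use $\log\sum_ce^{a_c}=\max_p\sum_cp_c(a_c-\log p_c)$. The resulting expression is convex in $(b,\Lambda)$ and concave in $p$, so the minimax theorem exchanges the two optimizations. The optimal $b$ is $p$.

For $X\succeq0$,

$$\min_{\Xi\succ0}\tfrac12\big(\operatorname{tr}(\Xi-I)-\log\det\Xi+\operatorname{tr}\Xi^{-1}X\big)=\operatorname{tr}\psi(X),\tag{7}$$

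because the objective is convex and is stationary when $\Xi^2-\Xi=X$. Apply this with $\Xi=V^{1/2}\Lambda V^{1/2}$ and use $\operatorname{diag}(p)-pp^{\rm T}=T\Gamma_pT^{\rm T}$. The bound on the expected log-likelihood then depends only on the contrasts, and takes the form given by (1). The divergence from the prior is minimized by giving the remaining coordinates their prior conditional law. This yields (2).

Convexity of $\phi_G$ follows from that of $\phi$. For $\phi_h$, the objective in (7) with $X=A^{\rm T}\Gamma_pA$ is jointly convex in $(\Xi,A)$. Hence (1) is a maximum of convex functions.

The heat equation gives smoothness and (3) for $\phi_G$. For $\phi_h$, note that $\psi(x)=x/2-x^2/4+O(x^3)$ is analytic near zero. For small $V$, the objective in (1) has a unique, interior, nondegenerate maximizer, so the implicit function theorem gives smoothness. Let $Y$ be the centered vector $t_c$ under the soft-max probabilities at $m$. Expanding the maximum gives the first-order term $\frac12\operatorname{tr}V\phi''$ and the second-order term

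$$\tfrac18\operatorname{Var}(Y^{\rm T}VY)-\tfrac14\operatorname{tr}\big((V\phi'')^2\big).$$

The latter equals $\frac18\phi''''[V,V]$, since $\phi''''$ is the fourth cumulant of $Y$. ■

## Appendix B. Proof of Theorem 3

### B.1 The Posterior at the True Parameter

Put $H_0=V_0^{-1}$ and $a_i=E_\pi\phi'(z_i)$, and define

$$\rho_i(w)=\phi(w)-a_i\cdot(w-\mu_i)-\tfrac12(w-\mu_i)^{\rm T}W_i(w-\mu_i),\qquad N(z)=\big(\rho_i'(z_i)\big)_i .$$

With $U_0=U_{\Theta_0}$, fact (F1) gives

$$\nabla U_0=H_0(z-\mu)+N,\qquad E_\pi N=0,\qquad\Sigma-V_0=V_0\operatorname{Cov}(N)V_0\succeq0.\tag{8}$$

In particular $B\succeq0$. Since $W\preceq I$, we also have

$$\operatorname{tr}(I-K_0^{-1}\Sigma)\le\operatorname{tr}K_0(I+K_0)^{-1}\lesssim D.\tag{9}$$

Averaged over the labels, the left side equals $E\mu^{\rm T}K_0^{-1}\mu$. Jensen's inequality gives $E\max_i|\mu_i|\le E\sup_x|f(x)|\lesssim1$. Hence the event

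$$\sup_x|f(x)|\le R,\qquad\max_i|\mu_i|\le R,\qquad\mu^{\rm T}K_0^{-1}\mu\le RD$$

has probability $1-O(1/R)$. It suffices to work on this event for each fixed $R$. From now on constants may depend on $R$, and $n$ is large.

**Lemma 9** *On this event:*

*(a) $\Sigma\lesssim V^{\rm x}\otimes I$ and $W_i=\phi''(\mu_i)+O(v_i)$, so $W\succeq cI$. Moreover,*

$$|\rho_i'(w)|\lesssim v_i+|w-\mu_i|^2,\qquad|\rho_i''(w)|\lesssim v_i+|w-\mu_i|.$$

*(b) $\Sigma-V_0\lesssim vV_0$ and $\operatorname{tr}H_0(\Sigma-V_0)\lesssim Dv$.*

*(c) The third central moments of $z_i$ are $O(vv_i)$.*

**Proof** By (F2), $E_\pi e^{4|z_i|}\lesssim1$, so $E_\pi\phi''(z_i)^{-1}\lesssim I$. For any $G\succ0$,

$$u^{\rm T}(K_0^{-1}+G)^{-1}u=\min_b\big\{(u-b)^{\rm T}K_0(u-b)+b^{\rm T}G^{-1}b\big\}.$$

Take $G=\operatorname{diag}(\phi''(z_i))$ and bound the expected minimum by the minimum of the expectations. Then (F2) gives $\Sigma\preceq(K_0^{-1}+cI)^{-1}\lesssim V^{\rm x}\otimes I$. By (F3), $\|z_i-\mu_i\|_p\lesssim\sqrt{v_i}$ for each fixed $p$. Taylor expansion gives the rest of (a).

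Apply (F2) to $b\cdot N$, using $(\nabla^2U_0)^{-1}\preceq G^{-1}$:

$$\operatorname{Var}(b\cdot N)\lesssim\sum_i|b_i|^2E_\pi\big[|\rho_i''(z_i)|^2e^{2|z_i|}\big]\lesssim v|b|^2 .$$

Since $\|V_0\|\lesssim1$, equation (8) gives the first claim in (b). It also gives

$$\operatorname{tr}H_0(\Sigma-V_0)=E_\pi N^{\rm T}V_0N\lesssim\sum_iv_i^2\le Dv.$$

For (c), let $Y=b\cdot(z_i-\mu_i)$ with $|b|=1$. Substitute $z-\mu=V_0\nabla U_0-V_0N$ into one factor of $Y^3$. After integration by parts, the first term is a multiple of $E_\pi Y=0$. By (8) and (b), the second is $\lesssim\|Y^2\|_2\sqrt{vv_i}\lesssim vv_i$. Polarization gives the mixed moments. ■

Part (b) implies $|B|\lesssim Dv$.

Given the labels, the vector of the $f_i$ has law $\pi$. So (F3) and Lemma 9 give

$$\max_i|f_i-\mu_i|=o_P(1),\qquad\|W-W^f\|=o_P(1).\tag{10}$$

Fix a sequence $g_1,g_2,\dots$ dense in the ball of radius $R$ of continuous functions $\mathcal X\to\mathbb R^r$. Put $W^{(j)}=\operatorname{diag}(\phi''(g_j(x_i)))$. These matrices are deterministic and lie between $cI$ and $I$. The laws of $f$ are uniformly tight over $\mathcal K$, so (10) gives the following property.

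**(N)** For each $\epsilon>0$ there is $j_\epsilon$ such that, for large $n$ and outside an event of probability $\epsilon$, some $j\le j_\epsilon$ satisfies $\|W-W^{(j)}\|\le\epsilon$.

### B.2 A Gaussian Reference Model

Define

$$P=K_\Theta^{-1}-K_0^{-1},\qquad H_\Theta=H_0+P,\qquad V_\Theta=H_\Theta^{-1},\qquad\mu_\Theta=\mu-V_\Theta P\mu,$$

$$\gamma(\Theta)=\tfrac12\log\frac{\det K_0\det V_\Theta}{\det K_\Theta\det V_0}-\tfrac12\mu^{\rm T}(P-PV_\Theta P)\mu .$$

Completing the square shows that the evidence lower bound of any density $q$ is

$$L(\Theta)-\mathrm{KL}(q\|\pi_\Theta)=c_0+\gamma(\Theta)-\mathrm{KL}\big(q\,\|\,\mathcal N(\mu_\Theta,V_\Theta)\big)-E_q\sum_i\rho_i,\tag{11}$$

where $c_0$ depends on neither $\Theta$ nor $q$.

**Lemma 10** *The claims about $\mathcal D$ in Theorem 3 hold. Uniformly over $\mathcal K$,*

$$\gamma(\Theta)=\langle S-B,\Delta\rangle-\mathcal D(\Theta)+o_P(D|\Delta|^2).$$

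**Proof** Differentiating the Gaussian divergence gives

$$\mathcal D(\Theta)=\tfrac12\int_0^1t\operatorname{tr}\Big(\big((\Omega+tK_\Delta)^{-1}K_\Delta\big)^2\Big)\,dt.$$

For symmetric $X$, the quantity $\operatorname{tr}(GXGX)$ is increasing in $G\succeq0$. Also, $\Omega+tK_\Delta\asymp(I+K^{\rm x})\otimes I$, and this matrix is within a factor $1+O(|\Delta|)$ of $\Omega$. With Assumption 2, these facts prove the claims about $\mathcal D$. By (10), they also show that replacing $W^f$ by $W$ changes $\mathcal D$ by a factor $1+o_P(1)$. Call the result $\mathcal D^W$.

Consider regression with fixed noise precision $W$. Its log-likelihood ratio, as a function of its posterior mean $\mu$, is $\gamma$. In that model $\mu$ has covariance $K_0-V_0$, and the expected log-likelihood ratio is $-\mathcal D^W$. Now $\gamma$ is affine in $\mu\mu^{\rm T}$, and $P-PK_\Theta P=-Q_\Delta$. Hence we have the algebraic identity

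$$\gamma=-\mathcal D^W+\tfrac12\operatorname{tr}\big[(Q_\Delta-A)(\mu\mu^{\rm T}+V_0-K_0)\big],\qquad A=P(K_\Theta-V_\Theta)P.$$

The term with $Q_\Delta$ is $\langle S-B,\Delta\rangle$. In the term with $A$, replacing $V_0$ by $\Sigma$ costs $O(Dv|\Delta|^2)$. It remains to show that $\operatorname{tr}\hat AY=o_P(D)$ uniformly, where

$$\hat A=|\Delta|^{-2}K_0^{1/2}AK_0^{1/2},\qquad Y=K_0^{-1/2}(\mu\mu^{\rm T}+\Sigma-K_0)K_0^{-1/2}.$$

For a bounded $r$-by-$r$ matrix $J$, we can write

$$\hat A=(I\otimes J)\big(I-K_\Theta^{-1/2}V_\Theta K_\Theta^{-1/2}\big)(I\otimes J)^{\rm T}.$$

As in (9), $|\hat A|^2\lesssim D$. Also, $\hat A$ is Lipschitz in $(J,\Theta,W)$ in operator norm, uniformly in $n$, on $cI\preceq W\preceq I$.

We have $Y=E[\xi\xi^{\rm T}-I\mid y]$ for the standard Gaussian vector $\xi=K_0^{-1/2}(f_i)_i$. Thus, for deterministic $(J,\Theta,W)$,

$$E(\operatorname{tr}\hat AY)^2\le2|\hat A|^2\lesssim D.$$

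By (9) and $\Sigma\preceq K_0$, the trace norm of $Y$ is $O(D)$. Take finite $\epsilon$-nets for $J$ and $\Theta$, and use (N) for $W$. Outside probability $\epsilon$, the supremum of $|\operatorname{tr}\hat AY|$ is $O(\epsilon D)+O_P(\sqrt D)$. Let $n\to\infty$ and then $\epsilon\to0$. ■

### B.3 A Shift with Small Entries

We have no bound on the individual entries of $\mu_\Theta-\mu$, so we use a substitute.

**Lemma 11** *There is a deterministic sequence $\eta\to0$, with $\eta\ge\sqrt v$, such that the following holds outside an event of vanishing probability. For every $\Theta\in\mathcal K$ there is a vector $\delta$ for which, with $e=H_\Theta(\mu+\delta-\mu_\Theta)$,*

$$\max_i|\delta_i|\le\eta,\qquad|\delta|^2\lesssim D|\Delta|^2,\qquad|e_i|\le\eta|\delta_i| .$$

**Proof** Choose $j\le n$ minimizing $\|W-W^{(j)}\|$. By (N), the minimum is $o_P(1)$. Put $V'=(K_\Theta^{-1}+W^{(j)})^{-1}$ and $\delta=-V'P\mu$. Then $e=(W-W^{(j)})\delta$, and

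$$|\delta|^2\lesssim\mu^{\rm T}PV'P\mu\lesssim D|\Delta|^2.$$

For fixed $j$ and $\Theta$, the vector $V'P\mu$ is the conditional mean of a centered Gaussian vector with covariance $V'PK_0PV'\lesssim V'$. The coordinates of that Gaussian vector have variance $O(v)$.

Take the maximum over coordinates, over $j\le n$, and over a $1/n$-net of $\mathcal K$. By Jensen's inequality its expectation is $O(\sqrt{v\log n})$. The vector $V'P\mu$ is $O(\sqrt D)$-Lipschitz in $\Theta$ in the maximum norm, and $D\le n$. Hence $\max_i|\delta_i|=o_P(1)$ uniformly over $\mathcal K$. ■

### B.4 The Exact Marginal Likelihood

For $t\in[0,1]$, put $V_t=(H_0+tP)^{-1}$ and solve

$$\dot M_t=-\tfrac12V_tPM_t,\qquad M_0=I.$$

Then $M_t^{\rm T}V_t^{-1}M_t$ is constant, so $M_tV_0M_t^{\rm T}=V_t$. Also $\ddot M_t=\frac34(V_tP)^2M_t$. Write $M=M_1$, and let $q$ be the law of

$$X=\mu+\delta+M(z-\mu),\qquad z\sim\pi .$$

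We have $V_t\lesssim K_\Theta$ and $PK_\Theta P\lesssim|\Delta|^2V_t^{-1}$. Since $\Sigma\lesssim V_0$, it follows that

$$\dot M_t\Sigma\dot M_t^{\rm T}\lesssim|\Delta|^2V_t,\qquad\ddot M_t\Sigma\ddot M_t^{\rm T}\lesssim|\Delta|^4V_t.$$

Now use $V_t\lesssim V^{\rm x}\otimes I$ and (F3). For each fixed $p$,

$$\|X_i-z_i-\delta_i\|_p\lesssim\sqrt{v_i}\,|\Delta|,\qquad\big\|\big((M-I-\dot M_0)(z-\mu)\big)_i\big\|_p\lesssim\sqrt{v_i}\,|\Delta|^2.\tag{12}$$

We estimate the three terms of (11) that involve $q$.

*Divergence from the reference Gaussian.* Affine invariance gives

$$\mathrm{KL}\big(q\|\mathcal N(\mu_\Theta,V_\Theta)\big)=\mathrm{KL}\big(\pi\|\mathcal N(\mu,V_0)\big)+\tfrac12e^{\rm T}V_\Theta e.$$

The last term is $O(\eta^2D|\Delta|^2)$.

*Divergence from the posterior.* Using (8) and $H_\Theta M=M^{-\rm T}H_0$, we find $\nabla\log(q/\pi_\Theta)(X)=\alpha+\beta$, where

$$\alpha=(I-M^{-\rm T})N(z),\qquad\beta=e+N(X)-N(z).$$

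The derivative of $M_t^{-\rm T}$ is $\frac12PV_tM_t^{-\rm T}$. Hence $\alpha^{\rm T}K_\Theta\alpha\lesssim|\Delta|^2N^{\rm T}V_0N$, which has mean $O(Dv|\Delta|^2)$.

Lemma 9(a) and (12) give $\|\beta_i\|_4\lesssim\eta(|\delta_i|+\sqrt{v_i}|\Delta|)$. By (F3), the event in Lemma 8 fails with probability $O(ne^{-c/\sqrt v})\le n^{-2}$. That lemma gives $\mathrm{KL}(q\|\pi_\Theta)\lesssim\eta^2D|\Delta|^2$.

*The remainder.* Expand $\rho_i(X_i)$ about $z_i$. Lemma 9(a), (12) and $E_\pi N=0$ give

$$E\sum_i\big(\rho_i(X_i)-\rho_i(z_i)\big)=E_\pi N^{\rm T}\dot M_0(z-\mu)+O(\eta D|\Delta|^2).$$

By (F1), $E_\pi(z-\mu)N^{\rm T}=-(\Sigma-V_0)H_0$. The leading term is therefore

$$\tfrac12\operatorname{tr}P(\Sigma-V_0)=-\langle B,\Delta\rangle+O(Dv|\Delta|^2).$$

Subtract from (11) its value at $\Theta_0$ and $q=\pi$. This gives

$$L(\Theta)-L(\Theta_0)=\gamma(\Theta)+\langle B,\Delta\rangle+O(\eta D|\Delta|^2).$$

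Lemma 10 now proves (5).

### B.5 The Variational Bounds

Put $\tau=v+|\Delta|$. The objective in (2) is the right side of (11) with $E_q\rho_i$ replaced by

$$\rho_i^\bullet(m_i,V_i)=\rho_i(m_i)+\phi_\bullet(m_i,V_i)-\phi(m_i)-\tfrac12\operatorname{tr}W_iV_i .$$

We evaluate it at the candidate $m^\circ=\mu+\delta$, $V^\circ=V_\Theta$. We then show that no Gaussian does appreciably better.

*Value at the candidate.* Taylor expansion and Lemma 9 give

$$a_i=\phi'(\mu_i)+\tfrac12\phi'''(\mu_i)[V_{0,i}]+O(vv_i),\qquad W_i=\phi''(\mu_i)+\tfrac12\phi''''(\mu_i)[V_{0,i}]+O(vv_i).$$

Compare these with (3). At $(\mu_i,V_{0,i})$, both first derivatives of $\rho_i^\bullet$ are $O(vv_i)$, and its second derivative in $m_i$ is $O(v)$.

We have $|V^\circ_i-V_{0,i}|\lesssim v_i|\Delta|$. So, along the segment from $(\mu_i,V_{0,i})$ to $(m_i^\circ,V_i^\circ)$,

$$|\partial_m\rho_i^\bullet|\lesssim b_i:=\eta|\delta_i|+v_i\tau,\qquad|\partial_V\rho_i^\bullet|\lesssim|\delta_i|+v\tau.\tag{13}$$

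Here $\sum_ib_i^2\lesssim\eta^2D\tau^2$. Integrate (13) along the segments and apply Cauchy–Schwarz. The divergence term at the candidate is $\frac12e^{\rm T}V_\Theta e$, so the objective there equals

$$c_0-\sum_i\rho_i^\bullet(\mu_i,V_{0,i})+\gamma(\Theta)+O(\eta D\tau^2).\tag{14}$$

*Near-optimality.* Put $p_i=t_{y_i}-(K_\Theta^{-1}m^\circ)_i$. At the candidate,

$$\partial_m\phi_\bullet-p_i=e_i+\partial_m\rho_i^\bullet=O(b_i).$$

Nearby, $\partial_m^2\phi_\bullet\succeq cI$, and $\max_ib_i\to0$. Hence there are points $m_i'$ with $|m_i'-m_i^\circ|\lesssim b_i$ and $\partial_m\phi_\bullet(m_i',V_i^\circ)=p_i$.

Let $W'$ be block diagonal with blocks $2\partial_V\phi_\bullet(m_i',V_i^\circ)$. By (13), $|W_i'-W_i|\lesssim|\delta_i|+v\tau$. The matrix $F=V_\Theta^{1/2}(W'-W)V_\Theta^{1/2}$ therefore satisfies

$$\|F\|\le\tfrac12,\qquad|F|^2\lesssim\sum_iv_i|W_i'-W_i|^2\lesssim vD\tau^2 .$$

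Every nondegenerate Gaussian can be written as $\mathcal N(m,AA^{\rm T})$, with $A=V_\Theta^{1/2}(I+G)$ and $G\succ-I$ symmetric. By Lemma 1, each term $\phi_\bullet$ lies above its tangent plane in $(m,A)$ at $(m',V_\Theta^{1/2})$. The quadratic terms of the divergence in (2) lie above their tangent planes at $(m^\circ,V_\Theta^{1/2})$.

The terms linear in $m$ cancel, by the choice of $p_i$. So the objective exceeds its value at the candidate by at most

$$c'\sum_ib_i^2-\operatorname{tr}\big((I+F)G\big)+\log\det(I+G).$$

The maximum over $G$ of the last two terms is $\operatorname{tr}F-\log\det(I+F)\le|F|^2$. Thus $L_\bullet(\Theta)$ itself has the form (14). Lemma 10 now proves (6).

*The gaps.* At $\Theta_0$ the candidate is $q_0=\mathcal N(\mu,V_0)$, and it is optimal up to $o(Dv^2)$ for both objectives. By (3), the two objectives differ at $q_0$ by $O(\sum_iv_i^3)$. Hence, at $\Theta_0$,

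$$L_G-L_h=O(Dv^2),\qquad L-L_G=\mathrm{KL}(q_0\|\pi)+o(Dv^2).\tag{15}$$

Finally, Lemma 8 with $\alpha=0$ and $\beta=N$ gives $\mathrm{KL}(q_0\|\pi)\lesssim\sum_iv_i^2\le Dv$. ■

## Appendix C. Estimates for Matérn Covariances

Put $s=\nu+d/2$. Matérn processes have continuous paths and invertible Gram matrices at distinct inputs. Their reproducing kernel Hilbert space on $\mathcal X$ is the Sobolev space $H^s$, with an equivalent norm $\|\cdot\|_k$.

### C.1 Effective Dimension

We first derive a sampling inequality of the kind studied by Narcowich et al. (2005). On the unit cube, each $g\in H^s$ is uniformly within $c'|g|_{H^s}$ of a polynomial of degree below $s$, where $|g|_{H^s}$ is the top-order seminorm. This follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding.

Divide the cube into a sufficiently large fixed number of equal cells, and choose any one point in each. The supremum of such a polynomial is at most twice its maximum modulus on these points.

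Now rescale to a cube containing $x$, with cells of side $\ell=(t/n)^{1/(2s)}$, where $t\ge1$ is fixed. In each cell choose the input at which $|g|$ is smallest. For large $n$, with constants independent of $t$,

$$g(x)^2\lesssim\ell^{2s-d}\|g\|_k^2+\frac1{n\ell^d}\sum_ig(x_i)^2=\ell^{2s-d}\Big(\|g\|_k^2+\frac1t\sum_ig(x_i)^2\Big).$$

The posterior variance at $x$ in regression with noise variance $t$ is the supremum of $g(x)^2$ divided by the last bracket. It is therefore $O(\ell^{2s-d})$. Taking $t=1$ gives $v\lesssim n^{-\nu/s}$ and $D\lesssim n^{d/(2s)}$. Summing over the inputs, the eigenvalues $\lambda_j$ of $K^{\rm x}$ satisfy

$$\#\{j:\lambda_j>t\}\le2\sum_j\frac{\lambda_j}{\lambda_j+t}\lesssim(n/t)^{d/(2s)}.\tag{16}$$

For lower bounds, take $\ell=n^{-1/(2s)}$. Fix a smooth compactly supported function with values in $[0,1]$ that equals one on the unit cube. Let $\omega_j$ be $\asymp\ell^{-d}$ copies at scale $\ell$, placed on a grid in $\mathcal X$ with disjoint supports. For $g=\sum_jb_j\omega_j$,

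$$\|g\|_k^2\lesssim n\ell^d|b|^2,\qquad\sum_ig(x_i)^2\asymp n\ell^d|b|^2.\tag{17}$$

The first estimate follows from disjointness at integer Sobolev orders, and then by interpolation.

The vector $u=(g(x_i))_i$ satisfies $u^{\rm T}(K^{\rm x})^{-1}u\le\|g\|_k^2$. By the min–max principle, $K^{\rm x}$ has $\gtrsim\ell^{-d}$ eigenvalues above a positive constant. Hence

$$D\asymp\operatorname{tr}\big((V^{\rm x})^2\big)\asymp n^{d/(2s)},\qquad v\asymp D/n\asymp(n\ell^d)^{-1}.$$

This verifies Assumption 2.

### C.2 Directions of Skewness

Fix a unit vector $a\in\mathbb R^r$. The analytic function $w\mapsto\phi'''(w)[a,a,a]$ is not identically zero, because $\phi''\succ0$ and $\phi'$ is bounded. It is therefore almost surely nonzero at $f(x_0)$, where $x_0$ is the center of $\mathcal X$.

By continuity, with probability as close to one as desired, $\phi'''(f(x))[a,a,a]$ has constant sign and modulus at least $c$ on a small fixed ball about $x_0$. We work on this event and that of Appendix B.1.

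Keep the $\asymp D$ functions $\omega_j$ supported in this ball, and put $u_j=c\sqrt v\,(\omega_j(x_i)a)_i$. By (17), for small $c$ the Gram matrix of the $u_j$ in the inner product $K_0^{-1}+I$ is at most $I$. Both $H_0$ and $\nabla^2U_0$ are at most $K_0^{-1}+I$. In particular $\sum_ju_ju_j^{\rm T}\preceq V_0$.

By (10), with probability tending to one on these events, the numbers

$$\kappa_j=\sum_i\phi'''(\mu_i)[u_{ji},u_{ji},u_{ji}]$$

have a common sign and satisfy $|\kappa_j|\gtrsim\sqrt v$.

### C.3 Lower Bound on the Bias

We use second-order scores, as in Bhattacharyya's refinement of the Cramér–Rao bound. Put

$$Z_j=(u_j\cdot\nabla U_0)^2-u_j^{\rm T}\nabla^2U_0\,u_j.$$

Integration by parts gives $E_\pi(u_j\cdot\nabla U_0)^2\le1$ and $E_\pi(u_j\cdot\nabla U_0)^4\le3$, so $E_\pi Z_j^2\le4$. Two integrations by parts also give

$$E_\pi[(u_j\cdot N)Z_j]=\sum_iE_\pi\phi'''(z_i)[u_{ji},u_{ji},u_{ji}]=\kappa_j+O(v).$$

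Thus $E_\pi(u_j\cdot N)^2\gtrsim v$. With $X=\Sigma-V_0$, equation (8) yields

$$\operatorname{tr}H_0X=E_\pi N^{\rm T}V_0N\ge\sum_jE_\pi(u_j\cdot N)^2\gtrsim Dv .$$

Let $\Pi$ project onto the eigenvectors of $K_0$ with eigenvalue above $t$. Then

$$H_0\preceq K_0^{-1}+I\preceq(1+t)K_0^{-1}+\Pi.$$

Lemma 9(b) gives $\|X\|\lesssim v$, so (16) gives $\operatorname{tr}\Pi X\lesssim Dv\,t^{-d/(2s)}$ for large fixed $t$. Choosing $t$ large enough, we obtain

$$2\langle B,\Theta_0\rangle=\operatorname{tr}K_0^{-1}X\gtrsim Dv.$$

### C.4 Lower Bound on the Gap

Now let $z\sim q_0$. Put $\xi_j=u_j^{\rm T}H_0(z-\mu)$ and $\chi_j=\cos\xi_j-E\cos\xi_j$. Each $\xi_j$ is a centered Gaussian with variance at most one, and $\operatorname{Cov}(z,\xi_j)=u_j$.

For $|t|\le1/2$, let $q_t$ be the law of $z+t\sum_ju_j\chi_j$. In the $H_0$ norm this map is the identity plus a contraction, so it is a diffeomorphism. Its Jacobian is similar to the identity plus a symmetric matrix of mean zero, norm at most $|t|$ and rank $O(D)$. Its expected log-determinant is therefore at least $-c't^2D$.

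Expand $U_0$ to second order, and use (8) and $E\xi_j\chi_j=0$. This gives

$$0\le\mathrm{KL}(q_t\|\pi)\le\mathrm{KL}(q_0\|\pi)+t\sum_jE[(u_j\cdot N)\chi_j]+c't^2D .$$

Next expand $N_i$ about $\mu_i$. The constant and linear terms are orthogonal to $\chi_j$. For the quadratic term, Gaussian integration by parts gives

$$E[(z_i-\mu_i)(z_i-\mu_i)^{\rm T}\chi_j]=-(E\cos\xi_j)\,u_{ji}u_{ji}^{\rm T}.$$

The cubic remainders contribute $O(v^{3/2}\sum_i|u_{ji}|)=O(v)$. Hence

$$E[(u_j\cdot N)\chi_j]=-\tfrac12(E\cos\xi_j)\,\kappa_j+O(v),\qquad E\cos\xi_j\ge e^{-1/2}.$$

Take $|t|=c\sqrt v$ with $c$ small, and give $t$ the common sign of the $\kappa_j$. Then $\mathrm{KL}(q_0\|\pi)\gtrsim Dv$. By (15), $(L-L_G)(\Theta_0)\gtrsim Dv$. ■

## References

P. Bickel, D. Choi, X. Chang, and H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Annals of Statistics*, 41, 2013.

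C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *Journal of Machine Learning Research*, 21, 2020.

K. M. A. Chai. Variational multinomial logit Gaussian process. *Journal of Machine Learning Research*, 13:1745–1808, 2012.

E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *Journal of Machine Learning Research*, 14, 2013.

H.-S. Chen, D. G. Simpson, and Z. Ying. Infill asymptotics for a stochastic process model with measurement error. *Statistica Sinica*, 10, 2000.

D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis*, 161, 2002.

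T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34, 1980.

A. Gloter and J. Jacod. Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics*, 5, 2001.

I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*, 111, 1998.

P. Hall, T. Pham, M. P. Wand, and S. S. J. Wang. Asymptotic normality and valid inference for Gaussian variational approximation. *Annals of Statistics*, 39, 2011.

J. Hensman, A. Matthews, and Z. Ghahramani. Scalable variational Gaussian process classification. In *Artificial Intelligence and Statistics*, 2015.

P. Jeganathan. On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā A*, 44, 1982.

A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Annals of Statistics*, 52, 2024.

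M. Komodromos, M. Evangelou, and S. Filippi. Logistic variational Bayes revisited. arXiv:2406.00713, 2024.

L. Le Cam and G. L. Yang. *Asymptotics in Statistics: Some Basic Concepts*. Springer, second edition, 2000.

F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation*, 74, 2005.

H. E. Ogden. On asymptotic validity of naive inference with an approximate likelihood. *Biometrika*, 104, 2017.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

W. Tang, L. Zhang, and S. Banerjee. On identifiability and consistency of the nugget in Gaussian spatial process models. *Journal of the Royal Statistical Society B*, 83, 2021.

R. E. Turner and M. Sahani. Two problems with variational expectation maximisation for time series models. In *Bayesian Time Series Models*. Cambridge University Press, 2011.

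Y. Wang and D. M. Blei. Frequentist consistency of variational Bayes. *Journal of the American Statistical Association*, 114, 2019.

C. K. I. Williams and D. Barber. Bayesian classification with Gaussian processes. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 20, 1998.

H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, 99, 2004.
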